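\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathbb F}
\newcommand{\st}{\operatorname{st}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\begin{center}
{\LARGE\bf On generalized partitions: uniqueness for all capacities, sharp stability and infinitely many agents}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A non-atomic probability space is to be divided among agents, each with its own price and profit functions. The price of every share is prescribed, and the total profit is to be maximal. For finitely many agents we give a necessary and sufficient condition for the optimal partition to be unique for all feasible prescriptions. For prices bounded above and away from zero we determine, up to constants, the best profit-independent modulus of continuity of this partition. We then prove uniqueness for countably many agents and, under a first order twist condition, for a continuum of agents. The prices may be vector valued and may change sign, and the dual problem need not have a solution. These results strengthen a theorem of Wolansky.
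\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Optimal partitions with individual prices}

The Monge--Kantorovich problem asks for the most profitable way to move one probability measure onto another \cite{V}. When the target is a finite set $I=\{1,\ldots,N\}$, a transport map is a partition of the source $(X,\mu)$ into $N$ sets of given measure. Wolansky \cite{W} replaced the measure of the $i$th set by its value under an individual \emph{price} $\psi_i$. Given \emph{profits} $\phi_i$ and \emph{capacities} $m_i$, his problem is
\begin{equation}\label{prob}
\text{maximize }\ \sum_{i\in I}\int_{X_i}\phi_i\,d\mu
\quad\text{subject to}\quad \int_{X_i}\psi_i\,d\mu=m_i\quad(i\in I),
\end{equation}
over partitions $(X_i)$ of $X$. In the relaxed problem a point may be shared by several agents. Such a division is a \emph{weak} partition, and an ordinary one is \emph{strong}. Subpartitions are included by adding an idle agent $0$ with $\phi_0=\psi_0=0$.

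The main theorem of \cite{W} (Theorem 4.1 there) concerns continuous data on a compact space, with $\mu$ non-atomic. Suppose that
\begin{equation}\tag{A}\label{A}
\mu\{\phi_i+\alpha\cdot\psi_i=\phi_j+\beta\cdot\psi_j\}=0
\qquad\text{for all }\alpha,\beta
\end{equation}
for each pair of distinct agents $i,j$. Then for every \emph{interior} point $m$ of the feasible set the relaxed problem has a unique solution, which is strong. Boundary points are covered under the further hypothesis
\begin{equation}\tag{B}\label{B}
\psi_i>0,\qquad \mu\{\alpha\psi_i=\beta\psi_j\}=0
\quad\text{for } i\ne j\in I,\ (\alpha,\beta)\ne(0,0).
\end{equation}
We improve this theorem by answering three questions.

\subsubsection{All capacities}
At a boundary point there may be no Lagrange multipliers for \eqref{prob}. Is a hypothesis like \eqref{B} needed there, and what is the exact condition for uniqueness on the whole feasible set?

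\subsubsection{Stability}
If the capacities change by $\delta$, how much of $X$ can change hands?

\subsubsection{Infinitely many agents}
Replace $I$ by a Polish space $Y$, and allow prices $\psi_y(x)\in\R^d$. The capacity is then a vector measure on $Y$. When is the optimal weak partition unique and strong for every feasible capacity?

\subsection{Description of main results}

For finitely many agents, uniqueness holds for all feasible capacities \emph{if and only if}
\begin{equation}\tag{U}\label{U}
\text{for every }p,\quad i\mapsto\phi_i(x)+p_i\cdot\psi_i(x)\ \text{ has a single maximizer for $\mu$-a.e.\ }x
\end{equation}
(Theorem \ref{unique}). The data need only be bounded and measurable, and the prices may be vector valued and of any sign. Since \eqref{A} implies \eqref{U}, hypothesis \eqref{B} can be dropped, contrary to a remark in \cite[Section 1.2]{W}. For partitions with positive scalar prices, \eqref{A} is also necessary.

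For scalar prices bounded above and away from zero, let $\Omega(\delta)$ be the supremum of the measure that changes hands when the capacities move by at most $\delta$. The supremum is over all feasible capacities and all profits satisfying \eqref{U}. We show that
\[
\Omega(\delta)\asymp\delta+\omega(\delta)\qquad(0<\delta\le1),
\]
where $\omega$ is defined directly from the ratios $\psi_j/\psi_i$ (Theorem \ref{stable}). This modulus always tends to $0$. It is of order $\delta$ if the ratios take finitely many values, and of order $\sqrt\delta$ if their laws have bounded densities. Under \eqref{B} it is never of smaller order than $\sqrt\delta$ (Corollary \ref{rates}).

For countably many agents, \eqref{A} still suffices for uniqueness. For an arbitrary Polish space of agents we take $X\subset\R^n$ open, write $J_xf=(f(x),\nabla f(x))$, and require for $y\neq z$ that
\begin{equation}\tag{G}\label{G}
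\begin{gathered}
J_x\big[\tau(\phi_y-\phi_z)+\alpha\cdot\psi_y-\beta\cdot\psi_z\big]=0\\
\Longrightarrow\quad \tau=0\ \text{ and }\ \alpha\cdot\psi_y,\ \beta\cdot\psi_z\text{ are constant functions}.
\end{gathered}
\end{equation}
If $\mu$ vanishes on Lipschitz hypersurfaces, then every optimal weak partition is strong and is the only one with its capacity (Theorem \ref{infinite}). Condition \eqref{G} is the usual twist condition when $\psi\equiv1$. It is generic when $n\ge2(\dim Y+d)$ (Corollary \ref{generic}). Its part with $\tau=0$ involves the prices alone, as \eqref{B} does. For a continuum of agents this part cannot be dropped (Proposition \ref{example}).

Earlier extensions of \cite{W} concern a vector price common to all agents. They are \cite[Section 7.2]{Wbook} and \cite{GW} for finitely many agents, where the dual problem may already be unsolvable, and \cite{WZ} for general targets. For $\psi\equiv1$, Bansil and Kitagawa \cite{BK} proved a profit-independent Lipschitz estimate. We borrow their graph of exchanges between agents. In their case it has no cycles, and $\omega$ measures the cycles that individual prices create.

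Kov\'a\v cov\'a, Menz and Patel \cite{KMP} treat scalar individual prices with a general target, prescribing the capacity up to a free factor. They obtain optimal maps for $\psi$ near $1$ and for a quadratic model. Moameni and Temgoua \cite{MT} obtain optimal maps under finitely many extra linear constraints and a Slater condition. Both papers work with solutions of the dual problem. Their hypotheses differ from ours, and we do not claim to contain their results.

\subsection{Structure of the paper}

Section \ref{s2} constructs two substitutes for the missing multipliers: polynomials in a large parameter, and elements of an ordered field. Section \ref{s3} uses the first to prove uniqueness and stability for finitely many agents. Section \ref{s4} uses the second to treat infinitely many agents, and ends with the classical case of constant prices.

\subsection{Notations and conventions}

\begin{description}
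\item[i)] $X$ and $Y$ are Polish spaces, and $\mu$ is a non-atomic Borel probability measure on $X$. The functions $\phi:X\times Y\to\R$ and $\psi:X\times Y\to\R^d$ are bounded and Borel. We write $\phi_y=\phi(\cdot,y)$ and $\psi_y=\psi(\cdot,y)$.
\item[ii)] A \emph{weak partition} is a probability measure $\pi$ on $X\times Y$ with first marginal $\mu$. It is \emph{strong} if it is concentrated on the graph of a Borel map $T:X\to Y$, and we then identify it with $T$.
\item[iii)] The \emph{profit} of $\pi$ is $\int\phi\,d\pi$. Its \emph{capacity} $m(\pi)$ is the vector measure $B\mapsto\int_{X\times B}\psi\,d\pi$.
\item[iv)] ${\cal P}_m$ is the set of weak partitions of capacity $m$, and $S=\{m:{\cal P}_m\ne\emptyset\}$. We call $\pi$ \emph{optimal} if it maximizes the profit in ${\cal P}_{m(\pi)}$.
\item[v)] For finite $Y$ we identify $\pi$ with densities $h_i\ge0$, $\sum_ih_i=1$, so that $m_i=\int h_i\psi_i\,d\mu$. We put $|m|=\sum_i|m_i|$. Given sets $B(x)\subset Y$, we say $h$ is \emph{carried by} $B$ if $\{i:h_i(x)>0\}\subset B(x)$ a.e.
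\item[vi)] Lyapunov's theorem \cite{L} is used in this form: if $f:D\to\R^k$ is integrable and $0\le\theta\le1$, then some $D'\subset D$ satisfies $\int_{D'}f\,d\mu=\theta\int_Df\,d\mu$.
\end{description}

\section{Weak (sub)partitions}\label{s2}

\subsection{Existence and selection}

\begin{lemma}\label{exist}
If $Y$ is finite and $K$ is a closed set meeting $S$, the profit attains its maximum on $\bigcup_{m\in K}{\cal P}_m$. For general $Y$ it attains its maximum on each non-empty ${\cal P}_m$, provided $\phi,\psi$ are continuous and either $Y$ is compact or a component of $\psi$ has a positive lower bound.
\end{lemma}

\begin{proof}
In the first case the admissible $h$ form a weak$^*$ compact subset of $L^\infty$, on which the profit is continuous. In the second case ${\cal P}_m$ is weakly closed and the profit is weakly continuous. Moreover ${\cal P}_m$ is tight: this is clear for compact $Y$, and if $\psi^1\ge a>0$ then $\pi(X\times B)\le m^1(B)/a$.
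\end{proof}

\begin{lemma}\label{average}
Suppose every optimal weak partition is strong. Then for any convex set $K$ of capacities the profit has at most one maximizer on $\bigcup_{m\in K}{\cal P}_m$, and a maximizer is strong.
\end{lemma}

\begin{proof}
The average of two maximizers is a maximizer. It is therefore optimal, and so is concentrated on a graph. Both maximizers are concentrated on this graph and have first marginal $\mu$, so they coincide.
\end{proof}

\subsection{Dual representation for finitely many agents}

Let $Y$ be finite. For $p\in(\R^d)^Y$ let $A_p(x)$ be the set of maximizers of $i\mapsto\phi_i(x)+p_i\cdot\psi_i(x)$. Every weak partition satisfies
\begin{equation}\label{lagr}
\sum_i\int h_i\phi_i\,d\mu+p\cdot m(h)\le\int\max_i(\phi_i+p_i\cdot\psi_i)\,d\mu,
\end{equation}
with equality exactly when $h$ is carried by $A_p$. Thus a weak partition carried by $A_p$ is optimal. The next lemma is a converse. Its method, a succession of supporting hyperplanes, is classical \cite{DW,O,BW}.

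\begin{lemma}\label{poly}
For each $m\in S$ there are a polynomial $p(t)$ with values in $(\R^d)^Y$ and sets $B(x)\subset Y$ with the following properties. Every optimal $h\in{\cal P}_m$ is carried by $B$, and for each $x$ we have $A_{p(t)}(x)=B(x)$ for all sufficiently large $t$.
\end{lemma}

\begin{proof}
Put $B^0(x)=Y$. Suppose $B^k$ is measurable, has non-empty values, and carries every element of ${\cal P}_m$. Let $S^k\ni m$ be the convex set of capacities of weak partitions carried by $B^k$.

If $m$ is not in the relative interior of $S^k$, there is a linear functional $q^k$ that is not constant on $S^k$ and attains its maximum over $S^k$ at $m$. This maximum equals $\int\max_{i\in B^k(x)}q^k_i\cdot\psi_i(x)\,d\mu$. Hence every element of ${\cal P}_m$ is carried by
\[
B^{k+1}(x):=\operatorname*{argmax}_{i\in B^k(x)}\ q^k_i\cdot\psi_i(x).
\]
Since $q^k$ is constant on $S^{k+1}\subset S^k$, we have $\dim S^{k+1}<\dim S^k$. So the process stops at some $r$, with $m$ in the relative interior of $S^r$.

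For $m'\in S^r$ let $V(m')$ be the supremum of the profit over the elements of ${\cal P}_{m'}$ carried by $B^r$. This function is finite and concave, so it has a supergradient $-p$ at $m$. That is, $V(m')+p\cdot m'\le V(m)+p\cdot m$ on $S^r$. An optimal $h\in{\cal P}_m$ therefore maximizes the left side of \eqref{lagr} among weak partitions carried by $B^r$. So it is carried by
\[
B(x):=\operatorname*{argmax}_{i\in B^r(x)}\ \big(\phi_i(x)+p_i\cdot\psi_i(x)\big).
\]
Take $p(t)=p+\sum_{k<r}t^{r-k}q^k$. For large $t$, finitely many real polynomials are ordered lexicographically by their coefficients. This gives $A_{p(t)}(x)=B(x)$.
\end{proof}

\subsection{Dual representation for any space of agents}

We use the following case of the monotonicity principle of Beiglb\"ock and Griessler.

\begin{theorem}[{\cite[Theorem 2.4]{BG}}]\label{BG}
Let $E$ be Polish, $c$ a bounded Borel function on $E$, and $\cal F$ a countable family of bounded Borel functions on $E$. Suppose $\pi$ maximizes $\int c\,d\pi$ among the probability measures with prescribed integrals of all $f\in\cal F$. Then $\pi$ is concentrated on a Borel set $\Gamma$ with the following property. If $\sigma,\sigma'$ are finitely supported non-negative measures with the same mass and the same integrals of all $f\in\cal F$, and $\sigma$ is concentrated on $\Gamma$, then $\int c\,d\sigma'\le\int c\,d\sigma$.
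\end{theorem}

It implies that multipliers always exist if they are allowed to be infinitely large. Ordered extensions of $\R$ were used in semi-infinite linear programming in \cite{JK}.

\begin{proposition}\label{field}
Let $\pi$ be optimal. There are an ordered field $\F\supset\R$, functions $u:X\to\F$ and $p:Y\to\F^d$, and a Borel set $\Gamma$ with $\pi(\Gamma)=1$, such that
\begin{equation}\label{dual}
u(x)\ge f_y(x):=\phi_y(x)+p(y)\cdot\psi_y(x)\qquad\text{for all }(x,y)\in X\times Y,
\end{equation}
with equality on $\Gamma$.
\end{proposition}

\begin{proof}
Apply Theorem \ref{BG} with $c=\phi$. Take for $\cal F$ the functions ${\bf 1}_A(x)$ and the components of ${\bf 1}_B(y)\psi(x,y)$, where $A$ and $B$ run over countable algebras generating the Borel sets of $X$ and $Y$. This gives $\Gamma$.

Let $F=X'\times Y'$ be a finite rectangle, and let $\sigma$ be the counting measure of $\Gamma\cap F$. Consider the measures $\sigma'\ge0$ on $F$ for which all the sums $\sum_y\sigma'(x,y)$ and $\sum_x\psi(x,y)\sigma'(x,y)$ agree with those of $\sigma$. Among them $\sigma$ maximizes $\int\phi\,d\sigma'$. Linear programming duality and complementary slackness give real $u_F,p_F$ that satisfy \eqref{dual} on $F$, with equality on $\Gamma\cap F$. Extend them by zero.

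Let $\cal D$ be the set of finite rectangles. The sets $\{F\in{\cal D}:F\supset F_0\}$ have the finite intersection property, so they belong to an ultrafilter $\cal U$. The ultrapower $\F=\R^{\cal D}/{\cal U}$ is an ordered field containing $\R$. Let $u(x)$ and $p(y)$ be the classes of $(u_F(x))_F$ and $(p_F(y))_F$. The required relation at $(x,y)$ holds for every $F$ containing $(x,y)$, and hence it holds in $\F$.
\end{proof}

No measurability of $u$ or $p$ will be needed. An element of $\F$ is \emph{finite} if its absolute value is at most some real number, and \emph{infinite} otherwise. A finite $c$ has a standard part $\st c=\sup\{r\in\R:r\le c\}$. The map $\st$ is a ring homomorphism on the finite elements. It fixes $\R$ and vanishes on reciprocals of infinite elements, and $\st c>0$ implies $c>0$.

\section{Strong (sub)partitions: finitely many agents}\label{s3}

\subsection{Uniqueness for all capacities}

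\begin{theorem}\label{unique}
For finite $Y$ the following are equivalent.
\begin{description}
\item[i)] Condition \eqref{U} holds.
\item[ii)] Every optimal weak partition is strong.
\item[iii)] For every closed convex $K$ meeting $S$, the profit has exactly one maximizer on $\bigcup_{m\in K}{\cal P}_m$.
\item[iv)] For every $m\in S$, the profit has exactly one maximizer on ${\cal P}_m$.
\end{description}
They hold if all pairs of distinct agents satisfy \eqref{A}. If $d=1$ and $\psi_i>0$ for all $i\in Y$, they also imply \eqref{A} for all such pairs.
\end{theorem}

\begin{proof}
Assume (i). For a.e.\ $x$ the sets $A_{p(t)}(x)$ of Lemma \ref{poly} are singletons for all integers $t$. So $B(x)$ is a singleton a.e., which gives (ii). Lemmas \ref{exist} and \ref{average} show that (ii) implies (iii), and (iv) is a special case of (iii).

Suppose (i) fails. Then for some $p$ and some $i\ne j$ we have $\{i,j\}\subset A_p(x)$ on a set $D$ of positive measure. Take $h$ carried by $A_p$ with $h_i=h_j=1/2$ on $D$. Choose $D'\subset D$ carrying half of $\int_D(\psi_i,\psi_j)\,d\mu$, and replace $(h_i,h_j)$ on $D$ by $({\bf 1}_{D'},{\bf 1}_{D\setminus D'})$. The new weak partition differs from $h$, has the same capacity, and is carried by $A_p$. Both are optimal by \eqref{lagr}, so (iv) fails.

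Clearly \eqref{A} implies \eqref{U}. Conversely, let the prices be scalar and positive, and suppose $\phi_i+\alpha\psi_i=\phi_j+\beta\psi_j$ on a set $D$ of positive measure. Put $p_i=\alpha$, $p_j=\beta$, and $p_k=-t$ for the other agents. Each $x\in D$ has $A_p(x)=\{i,j\}$ for large $t$, so \eqref{U} fails for some integer $t$.
\end{proof}

Statement (iii) also extends the optimal selection theorem \cite[Theorem 4.2]{W}. Under \eqref{U} we write $T_m$ for the optimal partition of capacity $m$, and $T^p$ for the strong partition carried by $A_p$. By Lemma \ref{poly},
\begin{equation}\label{approx}
\mu\{T^{p(t)}\ne T_m\}\to0\quad\text{and}\quad m(T^{p(t)})\to m
\qquad(t\to\infty,\ t\in\mathbb N).
\end{equation}

\subsection{Loops of exchanges}

\begin{assumption}\label{pos}
For the rest of Section \ref{s3}, $d=1$, $N\ge2$, and $Y$ is either $I$ or $I\cup\{0\}$ with $0$ idle. Moreover $0<a\le\psi_i\le b$ for $i\in I$. We put $\kappa=b/a$.
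\end{assumption}

\begin{defi}
A \emph{loop of width} $s>0$ consists of distinct agents $i_1,\ldots,i_k\in I$, with $k\ge2$ and $i_{k+1}:=i_1$, and disjoint Borel sets $D_1,\ldots,D_k$ of measure $s$, such that
\[
\sum_{l=1}^k\inf_{D_l}\rho_l>0,\qquad\text{where }\ \rho_l:=\log\frac{\psi_{i_{l+1}}}{\psi_{i_l}}.
\]
Its \emph{gain} is $\sum_l\int_{D_l}\rho_l\,d\mu$. We let $\omega(\delta)$ be the supremum of the widths of loops of gain at most $\delta$, with $\sup\emptyset=0$.
\end{defi}

One may think of agent $i_l$ as passing the set $D_l$ to agent $i_{l+1}$. The function $\omega$ depends only on $\mu$ and the prices.

\begin{lemma}\label{omega}
The function $\omega$ is non-decreasing, $\omega(C\delta)\le C\omega(\delta)$ for $C\ge1$, and $\omega(\delta)\to0$ as $\delta\to0$.
\end{lemma}

\begin{proof}
Monotonicity is clear. By Lyapunov's theorem we can shrink the sets of a loop so as to divide both its width and its gain by $C$. This proves the second claim.

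For a loop of gain at most $\delta$, the function $\Sigma=\sum_l\rho_l(x_l)$ is positive on $D_1\times\cdots\times D_k$. Its integral over this set is at most $s^{k-1}\delta\le\delta$. Markov's inequality gives
\[
s^k\le\mu^{\otimes k}\{0<\Sigma\le\sqrt\delta\}+\sqrt\delta.
\]
The right side tends to $0$ for each of the finitely many choices of $i_1,\ldots,i_k$.
\end{proof}

The next lemma supplies the profits for the lower bound.

\begin{lemma}\label{realize}
Let $T,T':X\to I$ be Borel. Suppose there are $q\in\R^Y$ and $\gamma>0$ with $q_{T'}\psi_{T'}-q_T\psi_T\ge\gamma$ on $\{T\ne T'\}$. Then there are bounded Borel profits, satisfying \eqref{A} for all pairs, for which both $T$ and $T'$ are optimal.
\end{lemma}

\begin{proof}
Put $L=b\max_i|q_i|+\gamma$. Let $\phi^0_i(x)$ be $2L$ if $i=T(x)$, be $2L-\gamma/2$ if $i=T'(x)\ne T(x)$, and be $0$ otherwise. Then $T(x)$ maximizes $\phi^0_i(x)$ and $T'(x)$ maximizes $\phi^0_i(x)+q_i\psi_i(x)$, each with a margin of at least $\gamma/2$.

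Take a Borel injection $U:X\to[0,1]$, and for $\lambda>0$ put
\[
\phi_i=\phi^0_i+\frac{\gamma\,i}{4N}\,U^\lambda .
\]
The maximizers do not change, so $T$ and $T'$ are optimal by \eqref{lagr}. The idle agent, if present, has zero profit.

Let $V$ be the span of all the $\phi^0_i$ and $\psi_i$. Suppose that for every $\lambda$ some pair violates \eqref{A}. Then each $U^\lambda$ agrees with an element of $V$ on a set $E_\lambda$ of positive measure. Infinitely many of these sets have measure above some fixed $\eta>0$. By summing their indicators we see that some $1+\dim V$ of them have an intersection of positive measure. On it a non-trivial combination $\sum_lc_lU^{\lambda_l}$ vanishes. This is impossible, because $\sum_lc_lt^{\lambda_l}$ has finitely many zeros in $[0,1]$ and $\mu$ has no atoms.
\end{proof}

\subsection{Sharp stability}

Let $\Omega(\delta)$ be the supremum of $\mu\{T_m\ne T_{m'}\}$ over all profits satisfying \eqref{U} and all $m,m'\in S$ with $|m-m'|\le\delta$.

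\begin{theorem}\label{stable}
Under Assumption \ref{pos} there is $C=C(N,a,b)$ such that, for all profits satisfying \eqref{U} and all $m,m'\in S$,
\begin{equation}\label{upper}
\mu\{T_m\ne T_{m'}\}\le C\big(|m-m'|+\omega(|m-m'|)\big).
\end{equation}
Conversely, $\Omega(\delta)\ge C^{-1}(\delta+\omega(\delta))$ for $0<\delta\le1$.
\end{theorem}

\begin{proof}
We shall use the inequalities
\begin{equation}\label{log}
v\log(w/v)\le w-v\le w\log(w/v)\qquad(0<v\le w).
\end{equation}

\emph{Upper bound.} We may assume $\delta:=|m-m'|>0$. By \eqref{approx} and Lemma \ref{omega} it suffices to treat $T_m=T^p$ and $T_{m'}=T^{p'}$, at the cost of doubling $C$. Put $q=p'-p$, with $q_0=0$. Discard the null set where $A_p$ or $A_{p'}$ is not a singleton. For $i\ne j$ let $D_{ij}=\{T^p=i,\ T^{p'}=j\}$. Adding the two strict inequalities that express these choices gives
\begin{equation}\label{mono}
q_j\psi_j>q_i\psi_i\quad\text{on }D_{ij}.
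\end{equation}
Also,
\begin{equation}\label{balance}
m'_j-m_j=\sum_{i\ne j}\int_{D_{ij}}\psi_j\,d\mu-\sum_{i\ne j}\int_{D_{ji}}\psi_j\,d\mu.
\end{equation}
It is enough to bound $\sigma=\max\mu(D_{ij})$. Put $\theta=1/(2N\kappa)$ and $s=\theta^N\sigma$. If $\delta\ge as/2$ we are done, so assume $\delta<as/2$.

\emph{Step 1: there is a loop of width $s/2$.} Choose $i,j$ with $\mu(D_{ij})=\sigma$. By \eqref{mono}, $q_j>0$ or $q_i<0$. Interchanging $p$ and $p'$ if necessary, we may assume $q_j>0$.

Suppose an agent $v$ with $q_v>0$ receives a set $D_{\cdot\,v}$ of measure $t\ge s$. By \eqref{balance},
\[
b\sum_{w\neq v}\mu(D_{vw})\ge at-\delta\ge at/2.
\]
So $\mu(D_{vw})\ge\theta t$ for some $w\ne v$. By \eqref{mono}, $q_w>0$, and in particular $w\in I$.

Starting at $j_0=j$, we obtain $j_0,\ldots,j_N\in I$ with $q_{j_l}>0$ and $\mu(D_{j_{l-1}j_l})\ge\theta^l\sigma\ge s$. This walk contains a cycle $i_1,\ldots,i_k$ of distinct agents, with $k\ge2$. By \eqref{mono} we can choose $D_l\subset D_{i_li_{l+1}}$ of measure $s/2$ on which $\rho_l+\log(q_{i_{l+1}}/q_{i_l})$ has a positive infimum. The logarithms sum to zero, so these sets form a loop. Call its gain $g$.

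\emph{Step 2: the gain is $O(\delta)$.} The entries of $q$ may have very different sizes, so we compress them. Let $v_1<\cdots<v_r$ be the distinct positive entries. Put
\[
\tilde v_1=1,\qquad \tilde v_{l+1}=\tilde v_l\min(v_{l+1}/v_l,\kappa).
\]
Let $\tilde q_i=\tilde v_l$ if $q_i=v_l$, and $\tilde q_i=0$ if $q_i\le0$. The positive entries of $\tilde q$ lie in $[1,\kappa^{N-1}]$.

We claim that $\tilde q_j\psi_j\ge\tilde q_i\psi_i$ on every non-empty $D_{ij}$. This is clear if $q_i\le0$. If $q_i>0$, then \eqref{mono} gives $q_j>q_i/\kappa$. So either $\tilde q_j/\tilde q_i=q_j/q_i$, or a gap between the two entries was compressed, in which case $q_j>q_i$ and $\tilde q_j\ge\kappa\tilde q_i$. The claim follows in both cases.

By \eqref{balance}, the claim and \eqref{log},
\begin{align*}
\kappa^{N-1}\delta\ \ge\ \tilde q\cdot(m'-m)
&=\sum_{i\ne j}\int_{D_{ij}}(\tilde q_j\psi_j-\tilde q_i\psi_i)\,d\mu\\
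&\ge a\sum_l\int_{D_l}\Big(\rho_l+\log\frac{\tilde q_{i_{l+1}}}{\tilde q_{i_l}}\Big)d\mu=ag.
\end{align*}
The last equality holds because the $D_l$ have equal measure. Hence $\theta^N\sigma/2\le\omega(\kappa^{N-1}\delta/a)$, and Lemma \ref{omega} gives \eqref{upper}.

\medskip
\emph{Lower bound.} First let $T\equiv1$, and let $T'$ equal $2$ on a set of measure $\min(1,\delta/(2b))$ and $1$ elsewhere. Lemma \ref{realize}, with $q$ the second coordinate vector, gives $\Omega(\delta)\ge\min(1,\delta/(2b))$.

Next take any loop, of width $s$ and gain $g$. Define $\theta_1=\kappa^{-N}$ and
\[
\theta_{l+1}\int_{D_{l+1}}\psi_{i_{l+1}}\,d\mu=\theta_l\int_{D_l}\psi_{i_{l+1}}\,d\mu\qquad(1\le l<k).
\]
Then $\kappa^{-2N}\le\theta_l\le1$. Choose $D'_l\subset D_l$ carrying the fraction $\theta_l$ of $\int_{D_l}(1,\psi_{i_l},\psi_{i_{l+1}})\,d\mu$. Put $T=i_l$ and $T'=i_{l+1}$ on $D'_l$, and $T=T'=1$ elsewhere. Their capacities $m,m'$ differ only in the coordinate $i_1$, and $\mu\{T\ne T'\}\ge\kappa^{-2N}s$.

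Let $c_l=\inf_{D_l}\rho_l$, and let $\bar c>0$ be the mean of the $c_l$. Define $q$ by $q_{i_1}=1$ and $\log(q_{i_{l+1}}/q_{i_l})=\bar c-c_l$, with $q=0$ off the loop. This is consistent around the loop, and $\kappa^{-2N}\le q_{i_l}\le\kappa^{2N}$. On $D_l$,
\[
r_l:=\log\frac{q_{i_{l+1}}\psi_{i_{l+1}}}{q_{i_l}\psi_{i_l}}=\rho_l-c_l+\bar c\ \ge\ \bar c.
\]
By \eqref{log}, Lemma \ref{realize} applies, and
\[
|m'-m|=q\cdot(m'-m)\le b\kappa^{2N}\sum_l\int_{D_l}r_l\,d\mu=b\kappa^{2N}g.
\]
Therefore $\Omega(\delta)\ge\kappa^{-2N}\omega\big(\delta/(b\kappa^{2N})\big)$. Lemma \ref{omega} completes the proof.
\end{proof}

\begin{cor}\label{rates}
We always have $\Omega(\delta)\to0$ as $\delta\to0$. For $0<\delta\le1$, with constants depending on $\mu$ and the prices:
\begin{description}
\item[i)] If all ratios $\psi_j/\psi_i$, $i,j\in I$, take finitely many values, then $\Omega(\delta)\asymp\delta$.
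\item[ii)] If there are $L,\eta>0$ with $\mu\{r\le\log(\psi_j/\psi_i)\le r+t\}\le Lt^\eta$ for all $i\ne j$ in $I$, $r\in\R$ and $t>0$, then $\Omega(\delta)=O(\delta^{\eta/(1+\eta)})$.
\item[iii)] If some ratio has a non-atomic law, as happens under \eqref{B}, then $\Omega(\delta)\ge c\sqrt\delta$ for some $c>0$.
\end{description}
In particular, $\Omega(\delta)\asymp\sqrt\delta$ if the laws of all ratios with $i\neq j$ have bounded densities.
\end{cor}

\begin{proof}
The first claim follows from Theorem \ref{stable} and Lemma \ref{omega}. In (i) the positive values of $\sum_l\inf_{D_l}\rho_l$ are at least some $c_0>0$, so every loop has gain $g\ge c_0s$. In (ii),
\[
g\ge\int_{D_1}\big(\rho_1-\inf_{D_1}\rho_1\big)\,d\mu\ge\frac s2\Big(\frac s{2L}\Big)^{1/\eta}.
\]

For (iii), suppose $\rho=\log(\psi_2/\psi_1)$ has a non-atomic law. Cut $[-\log\kappa,\log\kappa]$ into $M$ intervals of equal probability. One of them has length at most $2(\log\kappa)/M$. Let $D_1$ and $D_2$ be the preimages of its upper and lower thirds, measured by probability. With $i_1=1$ and $i_2=2$ they form a loop of width $1/(3M)$ and gain at most $(\log\kappa)/M^2$. Take $M=\lceil\sqrt{(\log\kappa)/\delta}\,\rceil$.
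\end{proof}

\section{Strong (sub)partitions: infinitely many agents}\label{s4}

\subsection{Structure of the set of ties}

In this subsection $X\subset\R^n$ is open. A pair $y\ne z$ is \emph{twisted at} $x$ if $\phi_y,\phi_z,\psi_y,\psi_z$ are differentiable at $x$ and \eqref{G} holds for all $\tau\in\R$ and $\alpha,\beta\in\R^d$.

The function $u$ of Proposition \ref{field} has no regularity, so we cannot differentiate it. We use instead the cone argument familiar from the singular sets of convex functions (see \cite{Z}), in a form that needs only the order of $\F$.

\begin{defi}
A point $x$ is a \emph{valley point} of $w:X\to\F$ if there are $v\in\Q^n\setminus\{0\}$ and $r\in\Q\cap(0,1)$ such that $w(x+h)>w(x)$ whenever $x+h\in X$, $0<|h|<r$ and $|h\cdot v|>(1-r)|h||v|$.
\end{defi}

\begin{lemma}\label{valley}
The valley points of any $w:X\to\F$ lie on countably many Lipschitz hypersurfaces.
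\end{lemma}

\begin{proof}
Fix $v$, $r$ and a ball of diameter less than $r$. Let $x\ne x+h$ be valley points in this ball with these parameters. Then $|h\cdot v|\le(1-r)|h||v|$, since otherwise $w(x+h)>w(x)>w(x+h)$. So these points lie on the graph of a Lipschitz function over $v^\perp$. Countably many choices of $v$, $r$ and the ball cover all valley points.
\end{proof}

\begin{lemma}\label{touch}
Let $w,g_1,g_2:X\to\F$ satisfy $g_i\le w$ and $g_i(x)=w(x)$. Suppose there are positive $R_i\in\F$ and real functions $G_i$, differentiable at $x$, with
\[
\st\frac{g_i(x')-g_i(x)}{R_i}=G_i(x')-G_i(x)\qquad(x'\in X).
\]
If $v\cdot\nabla G_1(x)>0>v\cdot\nabla G_2(x)$ for some $v$, then $x$ is a valley point of $w$.
\end{lemma}

\begin{proof}
We may take $v$ rational. For small $h\neq0$ in a narrow cone around $v$ we have $G_1(x+h)>G_1(x)$. Hence $w(x+h)\ge g_1(x+h)>g_1(x)=w(x)$. Around $-v$ use $G_2$ and $g_2$.
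\end{proof}

\begin{proposition}\label{ties}
Let $u,p$ satisfy \eqref{dual}. The points $x$ such that $f_{y_1}(x)=f_{y_2}(x)=u(x)$ for some pair $y_1\ne y_2$ twisted at $x$ lie on countably many Lipschitz hypersurfaces.
\end{proposition}

\begin{proof}
Let $\cal L$ be the countable set of linear functions on $\R^n$ with rational coefficients. By Lemma \ref{valley} it suffices to show that each such $x$ is a valley point of $u-\ell$ or of $e^{\ell}u$ for some $\ell\in\cal L$. Fix $x,y_1,y_2$, and write $f_i,\phi_i,\psi_i$ for $f_{y_i},\phi_{y_i},\psi_{y_i}$.

\emph{Normalization.} Let $W_i=\{\alpha\cdot\psi_i:\alpha\in\R^d\}$, a space of real functions on $X$. Call the pair \emph{flat} if the constant $1$ belongs to $W_1\cap W_2$. Put $V_i=\{w\in W_i:w(x)=0\}$ in the flat case, and $V_i=W_i$ otherwise. Then
\begin{equation}\label{indep}
w_1\in V_1,\quad w_2\in V_2,\quad J_xw_1=J_xw_2\quad\Longrightarrow\quad w_1=w_2=0.
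\end{equation}
Indeed, by \eqref{G} the functions $w_1,w_2$ are the same constant. In the flat case this constant vanishes at $x$. Otherwise it is zero because $1\notin W_1\cap W_2$.

Choose a basis $(w_{ik})_k$ of $V_i$ and write
\[
f_i=c_i+\phi_i+\sum_kP_{ik}w_{ik},\qquad c_i,P_{ik}\in\F,
\]
with $c_i=0$ unless the pair is flat. Let $R_i=1$ if all the $P_{ik}$ are finite, and $R_i=\max_k|P_{ik}|$ otherwise. Define the real function
\[
F_i=\st\frac{f_i-c_i}{R_i}.
\]
If $R_i=1$, then $F_i\in\phi_i+V_i$. If $R_i$ is infinite, then $F_i\in V_i\setminus\{0\}$. In both cases $F_i$ is differentiable at $x$. All gradients below are taken at $x$. Up to symmetry there are three cases.

\emph{Case 1: $R_1=R_2=1$.} The constant $c=F_1(x)-F_2(x)$ belongs to $W_1$. This is clear in the flat case, and otherwise $F_1(x)=\st u(x)=F_2(x)$, so $c=0$. Applying \eqref{G} with $\tau=1$ to $F_1-c-F_2$ gives $v:=\nabla F_1-\nabla F_2\ne0$. Choose $\ell\in\cal L$ with
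\[
v\cdot\nabla F_1>\ell(v)>v\cdot\nabla F_2 .
\]
Lemma \ref{touch} applies to $w=u-\ell$, $g_i=f_i-\ell$ and $G_i=F_i-\ell$.

\emph{Case 2: $R_1$ is infinite and $R_2=1$.} Here $F_1(x)=0$. In the flat case this holds because $F_1\in V_1$. Otherwise $u(x)=f_2(x)$ is finite, so $F_1(x)=\st(u(x)/R_1)=0$. By \eqref{indep}, $v:=\nabla F_1\ne0$. Choose $\ell\in\cal L$ with $\ell(v)>v\cdot\nabla F_2$. Lemma \ref{touch} applies to $w=u-\ell$, $g_i=f_i-\ell$, $G_1=F_1$ and $G_2=F_2-\ell$.

\emph{Case 3: $R_1$ and $R_2$ are infinite.} By \eqref{indep}, the vectors $J_xF_1$ and $J_xF_2$ are linearly independent. So there is $(t,v)\in\R\times\R^n$ with
\[
tF_1(x)+v\cdot\nabla F_1>0>tF_2(x)+v\cdot\nabla F_2 .
\]
These conditions are open. We may therefore assume that $v\ne0$, and then that $t=\ell(v)$ for some $\ell\in\cal L$. In the flat case $F_1(x)=F_2(x)=0$, and we take $\ell=0$. Thus either $\ell=0$ or $c_1=c_2=0$. Consequently Lemma \ref{touch} applies to $w=e^\ell u$, $g_i=e^\ell f_i$ and $G_i=e^\ell F_i$.
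\end{proof}

\subsection{Uniqueness of optimal strong (sub)partitions}

\begin{assumption}\label{twist}
One of the following holds.
\begin{description}
\item[i)] $Y$ is countable, and every pair of distinct agents satisfies \eqref{A}.
\item[ii)] $X\subset\R^n$ is open and $\mu$ vanishes on Lipschitz hypersurfaces. There is a countable, possibly empty, set of pairs satisfying \eqref{A} such that, for $\mu$-a.e.\ $x$, all other pairs of distinct agents are twisted at $x$.
\end{description}
\end{assumption}

\begin{theorem}\label{infinite}
Under Assumption \ref{twist} every optimal weak partition is strong. For every convex set $K$ of capacities the profit has at most one maximizer on $\bigcup_{m\in K}{\cal P}_m$.

Suppose in addition that $\phi,\psi$ are continuous, and that $Y$ is compact or a component of $\psi$ has a positive lower bound. Then every $m\in S$ has exactly one optimal weak partition, and it is strong.
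\end{theorem}

\begin{proof}
Let $\pi$ be optimal, and take $u,p,\Gamma$ from Proposition \ref{field}. Let $E$ be the set of $x$ such that $(x,y),(x,z)\in\Gamma$ for some $y\ne z$.

Since $\F$ is a real vector space, there is an $\R$-linear map $\Lambda:\F\to\R$ with $\Lambda(1)=1$. Applying it to the equality $f_y(x)=f_z(x)$ gives
\[
\phi_y(x)+\Lambda p(y)\cdot\psi_y(x)=\phi_z(x)+\Lambda p(z)\cdot\psi_z(x).
\]
The coefficients are real and do not depend on $x$. So each of the countably many pairs assumed to satisfy \eqref{A} contributes a null set to $E$. In case (ii) the other pairs together contribute a null set, by Proposition \ref{ties}.

Hence $E$ lies in a Borel null set. For a.e.\ $x$ the conditional measure $\pi_x$ is concentrated on $\{y:(x,y)\in\Gamma\}$, so it is a Dirac mass. Thus $\pi$ is strong. The other claims follow from Lemmas \ref{average} and \ref{exist}.
\end{proof}

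\subsection{Scope of the twist condition}

Condition \eqref{G} can hold when $X$ and $Y$ have the same dimension. Let $X$ be a bounded open set and $Y$ a compact set in $\R^n$, with $n$ even. Put $\phi=x\cdot Hy$ and $\psi=1+x\cdot y$, where the matrix $H$ has no real eigenvalue. The hypothesis of \eqref{G} says that $\alpha=\beta$ and $(\tau H+\alpha)(y-z)=0$, which forces $\tau=\alpha=\beta=0$. Here the prices may change sign.

When $Y$ has low dimension, \eqref{G} is typical. Write $\hat x=(1,x)$ and $\hat y=(1,y)$.

\begin{cor}\label{generic}
Let $X\subset\R^n$ be bounded and open, and let $\mu$ vanish on Lipschitz hypersurfaces. Let $Y\subset\R^L$ be a compact smooth submanifold of dimension $k$, with $n\ge2(k+d)$, and let $\phi,\psi$ be smooth on $\R^n\times\R^L$. Add $\hat x\cdot M_0\hat y$ to $\phi$, and $\hat x\cdot M_l\hat y$ to the $l$th component of $\psi$. Then for Lebesgue-a.e.\ tuple of matrices $M=(M_0,\ldots,M_d)$, every feasible capacity has exactly one optimal weak partition, and it is strong.
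\end{cor}

\begin{proof}
Fix $x$. Regard the jet in \eqref{G} as a smooth $\R^{n+1}$-valued function of $M$, of the pair $y\ne z$, and of $(\tau,\alpha,\beta)$ in the unit sphere of $\R^{2d+1}$. The part depending on $M$ is the jet of the affine function with coefficient vector
\[
\tau M_0(\hat y-\hat z)+\sum_{l=1}^dM_l(\alpha_l\hat y-\beta_l\hat z).
\]
Since $\hat y$ and $\hat z$ are linearly independent, this is a surjective linear function of $M$. So the zero set is a submanifold of codimension $n+1>2k+2d$. Its dimension is less than that of the space of tuples $M$, and its projection to that space is null.

The pairs $(M,x)$ for which a zero exists form a $\sigma$-compact set. By Fubini's theorem, for a.e.\ $M$ all pairs of agents are twisted at $\mu$-a.e.\ $x$. Apply Theorem \ref{infinite}.
\end{proof}

For countably many agents no condition on the prices alone was needed. This changes for a continuum, even with positive analytic prices.

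\begin{proposition}\label{example}
Let $\mu$ be uniform on the open unit disc $X\subset\R^2$, and let $Y=\mathbb S^1\times\{1,2\}$. For $y=(e,r)$ put
\[
\psi_y(x)=2+x\cdot e,\qquad\phi_y(x)=r\,x\cdot e^\perp,
\]
where $e^\perp$ is $e$ rotated by a right angle. Then every pair satisfies \eqref{A}, and at every $x$ the hypothesis of \eqref{G} implies $\tau=0$. Nevertheless some capacity has two different optimal partitions.
\end{proposition}

\begin{proof}
The affine function $\phi_y+\alpha\psi_y=2\alpha+x\cdot(\alpha e+re^\perp)$ determines first $\alpha$, then $r$ (from the length of its gradient), and then $e$. So for $y\ne z$ the function $\phi_y+\alpha\psi_y-\phi_z-\beta\psi_z$ is affine and not identically zero. This proves the first two claims.

Choose $\varrho$ so that the disc $|x|<\varrho$ carries half of $\int(2+|x|)\,d\mu$. Let $T(x)=(x/|x|,1)$ in this disc and $T(x)=(x/|x|,2)$ outside it. Define $T'$ by interchanging $1$ and $2$. By rotational symmetry $T$ and $T'$ have the same capacity $m$, and $m(Y)=\int(2+|x|)\,d\mu$. Since $\psi_y(x)\le2+|x|$, every element of ${\cal P}_m$ is concentrated on $\{e=x/|x|\}$, where $\phi=0$. So both $T$ and $T'$ are optimal.
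\end{proof}

\subsection{The Monge case}

Finally let $\psi\equiv1$. For $Y=I$ the feasible set is a simplex with empty interior, and \eqref{B} fails, so \cite{W} treats this case separately. Here it is an instance of Theorem \ref{unique}. Uniqueness holds on the whole simplex if and only if no difference $\phi_i-\phi_j$, $i\ne j$, is constant on a set of positive measure.

There are no loops, so $\omega=0$, and \eqref{upper} is the Lipschitz estimate of \cite{BK} with a worse constant.

For general $Y$, condition \eqref{G} says that $\nabla\phi_y(x)\ne\nabla\phi_z(x)$. Theorem \ref{infinite} then reduces to the classical theorem on twisted costs \cite{GM,V}. A proof of that theorem without dual solutions was given by Champion and De Pascale \cite{CD}.

\end{document}
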